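\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\epsilon}

\newtheorem{definition}{\bfseries Definition}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{assumption}{\it Assumption}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}
\newtheorem{task}{\bfseries Task}

\title{\LARGE \bf Safe Control of Analytic Euler-Lagrange Systems Without a Model:\\ A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when Euler-Lagrange (EL) systems with any number of actuators and no prescribed input limit can be controlled safely without a model. The objective is to stay in a bounded set of safe configurations, from every such configuration and every initial velocity and under all bounded disturbances, while keeping the velocity bounded and repeatedly regaining a given safety margin. For systems with real analytic inertia matrix, input matrix, and kinematics, we construct one controller that meets this objective whenever it can be met with full knowledge of the model, the state, and the disturbance. The controller measures the constrained variable exactly and the velocity with a bounded error. It knows no bound on the dynamics, the disturbance, or the error, and its input is bounded along each motion. Solvability is equivalent to a braking property of the force-free system. We also prove that no such controller exists for $C^\infty$ systems. For box constraints on two-joint systems with one motor, whose inertia depends only on the passive joint, the braking property reduces to a sign test.
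\end{abstract}

\section{Introduction}
\label{sec:introduction}
Control barrier functions (CBFs) and related tools certify that a system never leaves a given set \cite{ames}. The certificate is computed from a model. Since accurate models of robots and vehicles are seldom available, a basic question is how much of the model is really needed.

For Euler-Lagrange (EL) systems, the required information has been reduced step by step. Energy-based CBFs \cite{singletary} and safe velocity tracking \cite{molnar} remove much of the dependence on the dynamics. Wang and Xu \cite{wangxu} combine a proxy subsystem with an adaptive tracking controller (see also \cite{proxy}). Their design treats fully actuated systems and uses a bound on the inertia, a bound on the velocity measurement error, and, in the task space, the kinematics. Funnel control needs no numerical bounds \cite{survey}, and it has recently produced model-free CBFs of arbitrary relative degree \cite{lanza}. However, \cite{lanza} requires as many inputs as outputs, a definite input gain, and bounded-input bounded-state internal dynamics, and underactuated robots commonly violate these conditions. Designs for such robots use the model \cite{berger,desa} or aim at stabilization rather than constraint satisfaction \cite{suttner}. Learning from short test inputs has been proposed for general unknown systems in \cite{ornik}, where exact avoidance is judged likely impossible under Lipschitz assumptions and a myopic objective is solved instead. These works leave open whether there are EL systems that can be kept safe with a model but not without one.

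In this work, we answer this question for a bounded safe set and no prescribed input limit. The objective is to remain safe, with bounded velocity and repeated returns to a given margin, from all safe configurations, all initial velocities, and under all bounded disturbances. There are three main results:
\begin{enumerate}
\item For real analytic EL systems, the model is not needed. One controller, which measures the constrained variable exactly and the velocity with bounded error, meets the objective for every system for which a fully informed input can (Theorems \ref{thm:controller} and \ref{thm:equiv}). No rank, relative degree, minimum phase, or local controllability condition is imposed. The exact condition is that the force-free system can be slowed down and returned to the margin within the safe set.
\item For a class of two-joint systems with one motor and box constraints, this condition is decided by the slope of one scalar function at the two limits of the passive joint (Theorem \ref{thm:box}).
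\item For $C^\infty$ systems, the model is needed. There is a family of such systems, each of which can be kept safe, that no single deterministic controller keeps safe (Theorem \ref{thm:smooth}).
\end{enumerate}

The first result is an existence theorem in the tradition of universal adaptive control \cite{martensson}, and we claim no efficiency for the controller. Several ingredients are borrowed: gain increases triggered by thresholds \cite{miller}, time scaling of mechanical systems \cite{hollerbach}, identification of analytic systems from one input \cite{sussmann}, regression on iterated integrals \cite{gray,signature}, and vibrational forces \cite{bullo,bressan}. The new elements are a supervisor that learns for as long as necessary without exhausting the safety margin, and a converse showing that its hypothesis is forced by the objective.

Section \ref{sec:prelim} gives preliminaries and states the problem. Section \ref{sec:control} constructs the controller and proves the equivalence. Section \ref{sec:recover} tests the condition and treats smooth systems. Section \ref{sec:example} contains an example, and Section \ref{sec:conclusion} concludes.

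\section{Preliminaries and Problem Statement}
\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\pa_i$ for $\pa/\pa q_i$, and $L_g$ for the Lie derivative along $g$. Smooth means $C^\infty$. A dot denotes differentiation in the time $t$, and a prime denotes differentiation in a scaled time $s$.

\subsection{Chen--Fliess Expansions}
Consider a smooth system $x'=g_0(x)+\sum_{i=1}^m w_ig_i(x)$ with output $\varphi(x)$, and put $w_0=1$. For a word $I=(i_1,\dots,i_l)$ over $\{0,\dots,m\}$ of length $|I|=l$, define
\begin{align*}
\theta_I(x)&=L_{g_{i_1}}\cdots L_{g_{i_l}}\varphi(x),\\
E_I(s)&=\int_{0<s_1<\dots<s_l<s}w_{i_1}(s_1)\cdots w_{i_l}(s_l)\,ds_1\cdots ds_l,
\end{align*}
with $\theta_\emptyset=\varphi$ and $E_\emptyset=1$. If $|w_i|\le1$, repeated use of the fundamental theorem of calculus gives \cite{fliess}
\begin{equation}\label{cf}
\varphi(x(s))=\sum_{|I|\le k}\theta_I(x(0))E_I(s)+O(s^{k+1}).
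\end{equation}
The constant depends only on $k$, $m$, and a bound along the trajectory for the $\theta_I$ with $|I|=k+1$. The next two lemmas are variants of classical facts \cite{fliess,sussmann}.

\begin{lemma}\label{lem:unique}
Suppose that two analytic systems have the same coefficients $\theta_I$, for all words $I$, at their respective initial states. Then, under a common piecewise constant input, their outputs agree as long as both trajectories exist.
\end{lemma}
\begin{proof}
On the first interval of constancy, $s\mapsto\theta_I(x(s))$ is analytic. Its derivatives at $s=0$ are linear combinations of the $\theta_J(x(0))$, with weights that depend only on the input. By the identity theorem, all $\theta_I$ agree along the two trajectories on this interval. Repeat the argument on the following intervals and take $I=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:rich}
Let $N$ be the number of words of length at most $k$. There are a piecewise constant input $w^k:[0,1]\to\{0,e_1,\dots,e_m\}$ and times $s_1,\dots,s_N\in[0,1]$ such that the iterated integrals $E^k_I$ of $w^k$ form an invertible $N\times N$ matrix $[E^k_I(s_l)]$.
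\end{lemma}
\begin{proof}
Work in the $N$-dimensional algebra generated by noncommuting letters $X_0,\dots,X_m$, with words longer than $k$ set to zero. The element $E=\sum_IE_IX_I$ solves $E'=E\,(X_0+\sum_iw_iX_i)$ with $E(0)=1$, and it is invertible. Let $A_0=X_0$ and $A_i=X_0+X_i$ for $i\ge1$. By continuing the input, we can multiply $E$ on the right by any product $e^{t_1A_{i_1}}\cdots e^{t_lA_{i_l}}$ with $t_1,\dots,t_l\ge0$. These products span the algebra, since their mixed derivatives at $t=0$ are the elements $A_{i_1}\cdots A_{i_l}$. Hence, if the values of $E$ sampled so far span a proper subspace, some continuation gives a value outside it. After $N$ samples we have a basis. Rescaling time to $[0,1]$ multiplies each column of the matrix by a positive number.
\end{proof}

\subsection{Euler-Lagrange Systems}
Let $Q$ be a product of $n$ factors, each a line or a circle, and let $K\subset Q$ be compact. On a neighborhood of $K$, consider
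\begin{equation}\label{el}
\begin{gathered}
\dot q=\omega,\qquad p=f(q),\\
M(q)\dot\omega+C(q,\omega)\omega+G(q)=B(q)u+\tau_d,
\end{gathered}
\end{equation}
with input $u\in\R^m$ and task variable $p\in\R^\ell$. The inertia matrix $M$ is symmetric and positive definite, $C\omega$ is the Coriolis and centrifugal term determined by $M$, and $G$ is locally Lipschitz. The maps $M$, $B$, $f$ are smooth, and no rank condition is placed on $B$ or $\pa f/\pa q$. Joint space constraints correspond to $p=q$, with each coordinate on a circle represented by its cosine and sine. As in \cite{wangxu}, the measured velocity is $\hat\omega=\omega-\xi$.

\begin{assumption}\label{as:analytic}
$M$, $B$, and $f$ are real analytic on a neighborhood of $K$.
\end{assumption}

\begin{assumption}\label{as:bounded}
The error $\xi(t)$ is bounded. The disturbance $\tau_d(t,q,\omega)$ is measurable in $t$, locally Lipschitz in $(q,\omega)$ uniformly in $t$, and bounded on $[0,\infty)\times K\times\R^n$.
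\end{assumption}

Assumption \ref{as:analytic} holds for rigid serial manipulators, whose inertia and forward kinematics are polynomial in the joint displacements and in the sines and cosines of the joint angles.

The kinetic energy has derivative $\omega^\top(Bu+\tau_d-G)$. Hence there is a constant $c_0$ such that, while $q\in K$,
\begin{equation}\label{energy}
\|\omega(t)\|\le c_0\Big(\|\omega(t_0)\|+\int_{t_0}^t(1+\|u\|)\,dt'\Big).
\end{equation}

\subsection{Problem Statement}
Let $\mathcal R$ be a compact subset of a Euclidean space, and let $h:\R^\ell\times\mathcal R\to\R$ be continuous. The parameter $r\in\mathcal R$ may describe a moving obstacle or a reference, and it is omitted for a fixed constraint. The safe set is
\[
\C_r=\{q\in K: h(f(q),r)>0\}.
\]
We require throughout that
\begin{equation}\label{boundary}
h(f(q),r)\le0\quad\text{for all } q\in\pa K,\ r\in\mathcal R,
\end{equation}
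so that $\C_r$ is open in $Q$. For a revolute arm one may take $K=Q$, and then \eqref{boundary} is void.

Fix a margin $c>0$ and write $H(t)=h(p(t),r(t))$. A motion of \eqref{el} \emph{meets the objective} if it exists on $[0,\infty)$ and
\begin{enumerate}
\item[(S1)] $q(t)\in\C_{r(t)}$ for all $t\ge0$;
\item[(S2)] $H(t)>c$ at arbitrarily large times $t$;
\item[(S3)] $\omega$ is bounded.
\end{enumerate}
Condition (S2) excludes motions that creep toward the boundary forever.

\begin{problem}\label{prob}
Given only $Q$, $K$, $m$, $h$, and $c$, design a causal controller that measures $p$, $\hat\omega$, and $r$ and meets the objective for all Lipschitz signals $r:[0,\infty)\to\mathcal R$, all initial states in $\C_{r(0)}\times\R^n$, and all $\tau_d,\xi$ satisfying Assumption \ref{as:bounded}.
\end{problem}

Thus $M$, $C$, $G$, $B$, $f$ are unknown, and so are all bounds on them and on $\tau_d$, $\xi$, $\dot r$. The disturbance also acts in the unactuated directions.

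\section{Safe Control Without a Model}
\label{sec:control}
This section characterizes the analytic systems for which Problem \ref{prob} is solvable. After an overview, we design a probing experiment, then the controller, and finally prove the converse.

\subsection{Method Overview}
Put $Y=M^{-1}B$ and $\Gamma(q)[v,v]=M(q)^{-1}C(q,v)v$, which is quadratic in $v$. For a gain $\sigma>0$, the substitution
\begin{equation}\label{scaling}
s=\sigma(t-t_0),\qquad v=\omega/\sigma,\qquad w=u/\sigma^2
\end{equation}
turns \eqref{el} into
\begin{equation}\label{scaled}
q'=v,\qquad v'=-\Gamma(q)[v,v]+Y(q)w+d,
\end{equation}
where $d=\sigma^{-2}M^{-1}(\tau_d-G)$. We call \eqref{scaled} with $d=0$ the \emph{free system}. For large $\sigma$, gravity, the disturbance, the measurement error, and the motion of $r$ are all small in scaled units.

\begin{definition}\label{def:rec}
System \eqref{el} is \emph{recoverable} if, for every $r\in\mathcal R$ and every $(q,v)\in\C_r\times\R^n$, some bounded input steers the free system in finite time, without leaving $\C_r$, to a state with $h(f(q),r)>c$ and $\|v\|<1/2$.
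\end{definition}

A recovery maneuver may be long, and it may first have to approach the boundary. The controller must find it before executing it. This leads to two tasks.

\begin{task}\label{task:probe}
Estimate any finite number of Chen--Fliess coefficients at the current state, while changing $H$ by an arbitrarily small amount.
\end{task}

\begin{task}\label{task:super}
Decide when the estimates are good enough to commit to a maneuver, with no bound on the complexity of the system or of the maneuver.
\end{task}

\subsection{The Probing Experiment}
Let $\M_j$ be the set of \emph{models} $\fm=(\Gamma,Y,f)$ with the following properties. Their entries are holomorphic and bounded by $j$ on the open $1/j$-neighborhood of $K$ in the complexification $Q+i\R^n$, they are real at real points, and $f$ satisfies \eqref{boundary}. Models need not be Lagrangian. By Montel's theorem, $\M_j$ is compact under locally uniform convergence, which implies convergence of all derivatives. By restriction, $\M_j\subset\M_{j+1}$. Under Assumption \ref{as:analytic}, the true model $\fm^*$ lies in $\M_j$ for all large $j$.

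Let $x=(q,v)$ and $\X=K\times\{\|v\|\le1\}$. Denote by $\theta_I(\fm,x)$ the coefficients of the free system of $\fm$ with output $\varphi(x)=(f(q),v)$. Each of them is continuous on $\M_j\times\X$.

The \emph{probe} of order $k$ and length $\rho$ applies $w(s)=w^k(s/\rho)$ on $[0,\rho]$, with $w^k$ from Lemma \ref{lem:rich}. It records measurements $y_l$ of $\varphi$ at the times $\rho s_l$ and solves
\begin{equation}\label{regress}
y_l=\sum_{|I|\le k}\hat\theta_I\,\rho^{|I|}E^k_I(s_l),\qquad l=1,\dots,N,
\end{equation}
for the estimates $\hat\theta_I$.

A \emph{plan} is a piecewise constant input on an interval $[0,T]$, $T>0$, with rational values, breakpoints, and duration. Enumerate the plans, and let $\Pi_k$ consist of those among the first $k$ that have $T\le k$. A plan is \emph{$k$-safe} for $(\fm,x,r)$ if the resulting free trajectory of $\fm$ from $x$ exists on $[0,T]$ and satisfies
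\begin{align*}
&q\in K,\quad \|v\|\le k,\quad h(f(q),r)\ge 2/k &&\text{on }[0,T],\\
&\|v\|\le1/2,\quad h(f(q),r)\ge c+1/k &&\text{at } T.
\end{align*}
The following lemma accomplishes Task \ref{task:probe}.

\begin{lemma}\label{lem:probe}
For each $k\ge1$ there is $\rho_k\in(0,1/8]$ with the following property. Let $\fm\in\M_k$ and $x\in\X$, and apply the probe of order $k$ and length $\rho_k$ to \eqref{scaled} from $x$. Suppose that $\|d(s)\|$, $\|r(s)-r(0)\|$, and the errors in the $y_l$ are at most $\rho_k^{k+1}$. Then:\\
(a) during the probe, $H$ differs from its initial value by at most $4^{-k}$;\\
(b) $\|\hat\theta_I-\theta_I(\fm,x)\|\le1/k$ for all $|I|\le k$;\\
(c) if the probe is followed by a plan in $\Pi_k$ that is $k$-safe for $(\fm,x,r(0))$, and the bounds on $d$ and $r$ persist, then $H>1/k$ during the plan, and $H>c$ and $\|v\|\le5/8$ at its end.
\end{lemma}
\begin{proof}
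Consider the set where ${\rm dist}(q,K)\le1/(2k)$ and $\|v\|\le k+1$. By Cauchy's estimates, the vector fields, the output, and their derivatives of any fixed order are bounded there, uniformly over $\M_k$. The constants below are therefore independent of $\fm$ and $x$.

A probe of small length $\rho$ moves the state by $O(\rho)$. By Gronwall's inequality, $d$ changes the state during the probe by $O(\rho^{k+1})$. By \eqref{cf}, the true coefficients thus satisfy \eqref{regress} up to $O(\rho^{k+1})$. Inverting the matrix of Lemma \ref{lem:rich} gives
\[
\hat\theta_I-\theta_I(\fm,x)=O(\rho^{k+1-|I|})=O(\rho).
\]
In (c), the plan starts within $O(\rho)$ of $x$ and lasts at most $k$. By Gronwall's inequality again, the motion stays within $O(\rho)$ of the free trajectory from $x$, and hence in the set above when $\rho$ is small. Finally, $h$ is uniformly continuous on $[-k,k]^\ell\times\mathcal R$. Choose $\rho_k$ so small that the coefficient errors are at most $1/k$, the deviations of $v$ are at most $1/8$, and those of $h$ are at most $4^{-k}<1/k$.
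\end{proof}

\subsection{The Supervisory Controller}
For Task \ref{task:super}, the controller keeps two counters $j\le k$. The counter $j$ expresses the guess that $\fm^*\in\M_j$, and $k$ sets the precision. Initially $j=k=1$. At $t=0$, and at every time $t$ at which $k$ changes, the gain is set to
\begin{equation}\label{gain}
\sigma=k(k+1)\rho_k^{-k-1}+2\|\hat\omega(t)\|.
\end{equation}
Scaled inputs $w$ are applied through \eqref{scaling}. The controller runs consecutive cycles, and a cycle starting at $t_0$ has three stages.

\begin{enumerate}
\item \emph{Probe.} Apply the probe of order $k$ and length $\rho_k$, using samples of $(p,\hat\omega/\sigma)$ as the $y_l$. If $H$ falls to $(1-2^{-k})H(t_0)$, increase $k$ by one and end the cycle at once.

\item \emph{Certify.} Let $\mathcal H$ be the set of all $(\fm,x)\in\M_j\times\X$ with
\[
\|\theta_I(\fm,x)-\hat\theta_I\|\le1/k\quad\text{for all }|I|\le k.
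\]
Select the first plan in $\Pi_k$ that is $k$-safe for $(\fm,x,r(t_0))$ for every $(\fm,x)\in\mathcal H$. This requirement is vacuous if $\mathcal H$ is empty. If there is no such plan, increase $k$ by one and end the cycle.

\item \emph{Execute.} Apply the plan. A \emph{failure} occurs at the first time at which $H\le1/k$, or at the end of the plan if then $H\le c$ or $\|\hat\omega\|>3\sigma/4$. At a failure, increase both $j$ and $k$ by one and end the cycle at once. Otherwise the cycle ends with the plan, and $j,k,\sigma$ are kept.
\end{enumerate}
This controller depends only on the data of Problem \ref{prob}.

\begin{theorem}\label{thm:controller}
Suppose that system \eqref{el} satisfies Assumption \ref{as:analytic} and is recoverable. Then the supervisory controller solves Problem \ref{prob}. Along each closed-loop motion, the counters change finitely often, $u$ is bounded and piecewise constant, $\inf_tH(t)>0$, and the gaps between times with $H>c$ are bounded.
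\end{theorem}
\begin{proof}
\emph{Step 1: The cycles are well defined and safe.} If $H(t_0)>0$, the stopping rules keep $H$ positive throughout the cycle. By \eqref{boundary}, $q$ does not reach $\pa K$, and by \eqref{energy} there is no finite escape within a cycle. So there is an infinite sequence of cycles, each of positive duration, on which (S1) holds. We do not yet exclude that their durations are summable.

Choose an integer $k_0$ such that $\fm^*\in\M_{k_0}$ and $k_0$ bounds $\|M^{-1}(\tau_d-G)\|$, $\|\xi\|$, and the Lipschitz constant of $r$. Consider a cycle with $k\ge k_0$. It lasts at most $k+1$ in scaled time. By \eqref{gain}, the perturbation $d$, the error $\xi/\sigma$, and the displacement of $r$ are bounded by
\[
k(k+1)/\sigma\le\rho_k^{k+1}\le1/8.
\]
Every cycle starts with $\|\hat\omega\|\le3\sigma/4$, by \eqref{gain} or by the test in Stage 3. Hence the scaled initial state $x$ lies in $\X$. Thus Lemma \ref{lem:probe} applies to $(\fm^*,x)$ in every cycle with $k\ge k_0$.

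\emph{Step 2: There are fewer than $k_0$ failures.} Suppose that a cycle with $j\ge k_0$ reaches Stage 3. By Lemma \ref{lem:probe}(b), $(\fm^*,x)\in\mathcal H$, so the selected plan is $k$-safe for the true model and state. By Lemma \ref{lem:probe}(c), $H>1/k$ during the plan, and at its end $H>c$ and $\|\hat\omega\|/\sigma\le5/8+1/8$. No failure occurs. Therefore $j\le k_0$ in all cycles.

\emph{Step 3: The counter $k$ is bounded.} Let $t^*$ be the time of the last failure, or $0$ if there is none. From $t^*$ on, $j$ is constant. Each later cycle either ends with $H>c$, or increases $k$ and ends with $H\ge(1-2^{-k})H(t_0)$. The second case occurs at most once for each value of $k$. Hence all these cycles start with
\begin{equation}\label{floor}
H(t_0)\ge \underline H:=\min\{H(t^*),c\}\prod_{k\ge1}(1-2^{-k})>0.
\end{equation}

Suppose that $k\to\infty$. For large $k$ we have $4^{-k}<2^{-k}\underline H$, so by Lemma \ref{lem:probe}(a) the probe is not interrupted. Thus, for each large $k$, there is a cycle of precision $k$ in which Stage 2 finds no plan. Let $x_k\in\X$ and $r_k$ be the true scaled state and the parameter at its start. Along a subsequence, $(x_k,r_k)\to(x^*,r^*)$. By \eqref{floor}, the configuration of $x^*$ lies in $\C_{r^*}$.

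By recoverability, some input steers the true free system from $x^*$, within $\C_{r^*}$, to a state with $h>c$ and $\|v\|<1/2$. These conditions are open, and trajectories depend continuously on the duration and on the input in $L^1$. We may therefore take this input to be a plan $\pi$.

For large $k$, $\pi$ belongs to $\Pi_k$ and was rejected. So the set $\mathcal H$ of that cycle contains a pair $(\fm_k,\tilde x_k)$ such that $\pi$ is not $k$-safe for $(\fm_k,\tilde x_k,r_k)$. Since $j$ is fixed, a further subsequence converges to some $(\tilde\fm,\tilde x)\in\M_j\times\X$. By Lemma \ref{lem:probe}(b),
\[
\|\theta_I(\fm_k,\tilde x_k)-\theta_I(\fm^*,x_k)\|\le2/k\quad\text{for }|I|\le k.
\]
Hence $\theta_I(\tilde\fm,\tilde x)=\theta_I(\fm^*,x^*)$ for every word $I$.

By Lemma \ref{lem:unique}, the free trajectories of $(\tilde\fm,\tilde x)$ and $(\fm^*,x^*)$ under $\pi$ have the same $p$ and $v$ while both exist. Along the former, $v$ is therefore bounded and $h(p,r^*)$ has a positive lower bound. Since $\tilde\fm$ satisfies \eqref{boundary}, this trajectory stays in the interior of $K$ and exists for the whole plan. It ends with $h>c$ and $\|v\|<1/2$. The trajectories of $(\fm_k,\tilde x_k)$ and their outputs converge uniformly to it and its output. Consequently $\pi$ is $k$-safe for $(\fm_k,\tilde x_k,r_k)$ for large $k$ in the subsequence, a contradiction.

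\emph{Step 4: Conclusion.} After finitely many cycles, $j,k,\sigma$ are constant, and every cycle consists of a complete probe and a plan without failure. Its duration lies between $\rho_k/\sigma$ and $(k+1)/\sigma$, so the cycles cover $[0,\infty)$. Each of them ends with $H>c$. This gives (S2) with bounded gaps, and eventually $H\ge\min\{c/2,1/k\}$. The input takes finitely many values. These cycles start with $\|\omega\|\le3\sigma/4+\sup\|\xi\|$, so \eqref{energy} gives (S3).
\end{proof}

\begin{remark}
The two counters pay for different things. A failed plan can consume most of the remaining margin, but it refutes the guess $j$, so failures are finite in number. Probes may have to be repeated an unknown number of times, but by \eqref{floor} they cannot drive the margin to zero. Keeping $j$ fixed while $k$ grows provides the compactness in Step 3, so no rate of controllability is needed.
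\end{remark}

\subsection{Necessity of Recoverability}
The next theorem compares the supervisory controller with an input chosen in full knowledge of the model, the initial state, and the disturbance law.

\begin{theorem}\label{thm:equiv}
Under Assumption \ref{as:analytic}, the following are equivalent:\\
(i) for every constant $r\in\mathcal R$, every initial state in $\C_r\times\R^n$, and every $\tau_d$ satisfying Assumption \ref{as:bounded}, some locally bounded input meets the objective;\\
(ii) the system is recoverable;\\
(iii) the supervisory controller solves Problem \ref{prob}.
\end{theorem}
\begin{proof}
Theorem \ref{thm:controller} gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is immediate. Assume (i), fix $r$ and an initial state, and take
\[
\tau_d=G(q)+\gamma M(q)\omega,\qquad \gamma=(1+\|\omega\|^2)^{-1/2}.
\]
This disturbance satisfies Assumption \ref{as:bounded}. The motion provided by (i) obeys $\dot\omega=-\Gamma[\omega,\omega]+Yu+\gamma\omega$. Along it, define
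\[
\lambda(t)=\exp\int_0^t\gamma\,dt',\quad s=\int_0^t\lambda\,dt',\quad v=\frac{\omega}{\lambda},\quad w=\frac{u}{\lambda^2}.
\]
Then $q'=v$ and
\[
v'=\lambda^{-2}(\dot\omega-\gamma\omega)=-\Gamma[v,v]+Yw.
\]
This is a motion of the free system with the same initial state and the same path in $\C_r$. By (S3), $\gamma$ has a positive lower bound, so $v\to0$. By (S2), there is a time at which both $h>c$ and $\|v\|<1/2$.
\end{proof}

\begin{remark}\label{rem:scope}
Theorem \ref{thm:equiv} concerns solvability from all initial states over the safe set. It does not cover systems that can be saved only from some of them. The bound on $u$ depends on the system, the signals, and the initial state, and it may be very large. Stage 2 is a well-defined decision about a compact set of models, for which we give no efficient algorithm.
\end{remark}

\section{Recoverable Systems and the Role of Analyticity}
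\label{sec:recover}
We first test recoverability for two classes of systems. We then show that Assumption \ref{as:analytic} cannot be dropped.

\subsection{Locally Controllable Systems}
Call the free system \emph{locally controllable at $q$} if, for every neighborhood $U$ of $q$, the states reachable from $(q,0)$ without leaving $U$ contain a neighborhood of $(q,0)$. This holds if $B(q)$ has rank $n$. Tests for underactuated systems are given in \cite{lewis}.

\begin{proposition}\label{prop:lc}
Suppose that, for each $r$, the free system is locally controllable at every point of $\C_r$, and each connected component of $\C_r$ contains a point with $h>c$. Then the system is recoverable.
\end{proposition}
\begin{proof}
The free system is reversible in time. Hence a neighborhood of $(q,0)$ can also be steered to $(q,0)$ within $\C_r$. By \eqref{scaling}, so can every $(q,v)$. Mutual reachability of rest states within $\C_r$ is an equivalence relation with open classes, so each component of $\C_r$ lies in one class.
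\end{proof}

For $p=q\in\R^n$, $h=L-\|q-r\|$, and $c<L$, Theorem \ref{thm:controller} then keeps all $n$ coordinates of an analytic, locally controllable system within distance $L$ of any Lipschitz signal in $\mathcal R$ with $\|q(0)-r(0)\|<L$. That signal may be generated by a proxy in the spirit of \cite{wangxu}.

\subsection{Systems With One Passive Joint}
Recoverability is much weaker than local controllability. Let $B=[e_1\ \cdots\ e_{n-1}]$, and let $\C$ be a fixed safe set. Describe the velocity by its actuated part $\eta=(v_1,\dots,v_{n-1})$ and the passive momentum $\mu=(Mv)_n$. Since $B^\top M^{-1}B$ is invertible, $\eta'$ can be assigned freely. Define the \emph{apparent inertia} $W(q)$ as the symmetric matrix with
\[
\eta^\top W(q)\eta=\min_{v_n}v^\top M(q)v.
\]
The minimum is attained at $\mu=0$, where $v^\top\pa_nM\,v=\eta^\top\pa_nW\,\eta$. The last Euler-Lagrange equation of the free system thus gives, locally in $q$,
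\begin{equation}\label{momentum}
\mu'=\tfrac12v^\top\pa_nM\,v=\tfrac12\eta^\top\pa_nW\,\eta+O(|\mu|\|\eta\|+\mu^2).
\end{equation}

For states over $\C$, write $x\rightsquigarrow\bar x$ if the free system can be steered from $x$ into every neighborhood of $\bar x$ without leaving $\C$. This relation is closed in $\bar x$, and it is transitive by continuous dependence on the initial state. The system is recoverable if every state is related in this way to a rest state with $h>c$.

Two maneuvers will be used. The first is \emph{coasting} with $\eta\equiv0$. The input then does no work, so $q_n$ moves in the direction of the sign of $\mu$ at constant kinetic energy. The second is the following \emph{kick}, a standard vibrational effect \cite{bullo,bressan}.

\begin{lemma}\label{lem:kick}
For all $q\in\C$, $\eta,\bar\eta,b\in\R^{n-1}$, and $\mu\in\R$,
\[
(q,\eta,\mu)\rightsquigarrow(q,\bar\eta,\mu+b^\top\pa_nW(q)\,b).
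\]
\end{lemma}
\begin{proof}
Put $\Delta=b^\top\pa_nW(q)b$. On $[0,\ep]$, assign
\[
\eta(s)=\eta+(\bar\eta-\eta)s/\ep+2\ep^{-1/2}b\sin(2\pi s/\ep).
\]
As long as $|\mu(s)|\le|\mu|+|\Delta|+1$ and $q(s)$ lies in a fixed compact neighborhood of $q$ in $\C$, we have $v=O(\ep^{-1/2})$ and $q(s)-q=O(\ep^{1/2})$. By \eqref{momentum},
\[
\mu'=2\ep^{-1}\Delta\sin^2(2\pi s/\ep)+O(\ep^{-1/2}).
\]
For small $\ep$, these estimates keep both conditions in force on $[0,\ep]$ and give $\mu(\ep)=\mu+\Delta+O(\ep^{1/2})$.
\end{proof}

The next theorem covers, for example, the cart-pole and the two-link arm with a passive elbow.

\begin{theorem}\label{thm:box}
Let $Q=\R^2$, $p=q$, $B=e_1$, $K=[-\alpha,\alpha]\times[\beta_-,\beta_+]$ with $\alpha>0$ and $\beta_-<\beta_+$, and
\[
h=\min\{\alpha-|q_1|,\ q_2-\beta_-,\ \beta_+-q_2\}.
\]
Suppose that $M$ is analytic near $K$ and depends only on $q_2$, so that $W=M_{11}-M_{12}^2/M_{22}$ is a function of $q_2$. The system is recoverable for some $c>0$ if and only if, for some $\ep>0$,
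\begin{equation}\label{sign}
\begin{aligned}
&\pa_2W>0\ \text{ on }(\beta_-,\beta_-+\ep),\\
&\pa_2W<0\ \text{ on }(\beta_+-\ep,\beta_+).
\end{aligned}
\end{equation}
If \eqref{sign} holds, every positive $c<\min_{z\in Z}h(0,z)$ is admissible, where $Z$ is the set of zeros of $\pa_2W$ in $(\beta_-,\beta_+)$. If \eqref{sign} fails, there is an initial state over $\C$ from which the free system leaves $\C$ under every locally bounded input.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} By \eqref{sign} and analyticity, $Z$ is finite. Moreover, $W$ attains its maximum over $[\beta_-,\beta_+]$ at some $z^*\in Z$, where $\pa_2W$ changes sign from positive to negative.

We claim that every state $(q,v)$ over $\C$ satisfies $(q,v)\rightsquigarrow((q_1,z),0)$ for some $z\in Z$. A kick sets $\eta=0$. If $\mu=0$ and $q_2\in Z$, the claim holds. If $\mu=0$ and $q_2\notin Z$, another kick makes $\mu\ne0$. So let $\mu\ne0$. If $q_2$ moves away from $z^*$, coast into the corresponding interval in \eqref{sign}, where a kick reverses the sign of $\mu$. Then coast slightly past $z^*$. There $\pa_2W$ and $\mu$ have opposite signs, and a kick cancels $\mu$. The overshoot is arbitrarily small, which proves the claim.

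From a rest state $((q_1,z),0)$, assigning $\eta(s)=6\Delta s(1-s)$ on $[0,1]$ shifts $q_1$ monotonically by $\Delta$. It keeps $q_2$ in $(\beta_-,\beta_+)$ if $|\Delta|\le\Delta_0$, where $\Delta_0>0$ is independent of $q_1$ and of $z\in Z$. Alternating such shifts with the claim leads to a rest state $((0,z),0)$ with $z\in Z$, at which $h>c$.

\emph{Necessity.} Suppose that \eqref{sign} fails at $\beta_+$; the other case is symmetric. By analyticity, $\pa_2W\ge0$ on some interval $(\beta_+-\ep,\beta_+)$. Extend $\kappa=M_{12}/M_{22}$ from $[\beta_-,\beta_+]$ to a smooth function with compact support. Let $\phi(q)$ be the value at $q_1=0$ of the solution of $dq_2/dq_1=-\kappa(q_2)$ through $q$. Then $\pa_2\phi>0$ and $\pa_1\phi=\kappa\,\pa_2\phi$, so $(q_1,\phi)$ are coordinates. On $K$,
\[
v^\top Mv=Wv_1^2+A(\phi')^2,\qquad A=M_{22}/(\pa_2\phi)^2.
\]
In these coordinates the input still acts only on $q_1$. With $\nu=A\phi'$, the equation for $\phi$ is
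\[
\nu'=\tfrac12\,\pa_\phi W\,v_1^2+\tfrac12\,\pa_\phi A\,(\phi')^2,\qquad \pa_\phi W=\pa_2W/\pa_2\phi.
\]
Choose $\Lambda>0$ with $\Lambda A+\frac12\pa_\phi A\ge0$ on $K$. Then, for every input,
\begin{equation}\label{mono}
(e^{\Lambda\phi}\nu)'\ge0\quad\text{wherever }\pa_2W\ge0.
\end{equation}

Since $\pa_2\phi>0$, the maximum of $\phi$ on $K$ is attained only where $q_2=\beta_+$. So there is $\phi_0<\max_K\phi$ such that $q_2>\beta_+-\ep$ on $K\cap\{\phi\ge\phi_0\}$. Start in $\C$ with $\phi>\phi_0$ and $\nu(0)>0$. While the motion is in $\C$ and $\nu>0$, the coordinate $\phi$ increases and \eqref{mono} applies. Hence $\nu\ge c_1\nu(0)$ for as long as the motion is in $\C$, with $c_1>0$ independent of the input and of $\nu(0)$. Thus $\phi'$ has a positive lower bound, and the motion leaves $\C$. For large $\nu(0)$, its speed exceeds $1/2$ until then, so the system is not recoverable for any $c$.
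\end{proof}

\subsection{Smooth Systems}
Let $Q=\mathbb T^2\times\R$, $K=\mathbb T^2\times[-1,1]$, $p=q$, $h=1-|q_3|$, and $c=1/2$. Consider the systems with $G=0$, $B=[e_1\ e_2]$, and
\begin{equation}\label{family}
M_a(q)={\rm diag}\big(2+q_3,\ 1+a(q_3),\ 1\big).
\end{equation}
Let $\mathcal A$ be the set of smooth functions $a:\R\to[-\frac12,\frac12]$ whose derivative is negative on some interval $(\beta,1)$ with $0\le\beta<1$. Below, a \emph{deterministic controller} is any causal map from measured signals to inputs for which closed-loop solutions are unique.

\begin{theorem}\label{thm:smooth}
For each $a\in\mathcal A$, system \eqref{family} is recoverable, and a controller that knows $a$ meets the objective from every initial state over $\C$ under Assumption \ref{as:bounded}. However, for any $D_0>0$, no deterministic controller with exact measurements of $(q,\omega)$ ensures (S1) with locally bounded inputs, from $q=0$ and $\omega=e_3$, for all $a\in\mathcal A$ and all disturbance signals with $\|\tau_d(t)\|\le D_0$.
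\end{theorem}
\begin{proof}
Here $\pa_3W={\rm diag}(1,\pa_3a)$. By Lemma \ref{lem:kick}, $\mu$ can be increased anywhere and decreased where $q_3\in(\beta,1)$. From any state, kick to $\eta=0$ and $\mu>0$, coast into $(\beta,1)$, kick to $\mu<0$, coast to $q_3=0$, and kick to rest. So the system is recoverable.

If $a$ is known, replace every $\M_j$ in the supervisory controller by $\{\fm^*\}$. The proof of Theorem \ref{thm:controller} still applies. Indeed, Lemma \ref{lem:probe} uses only bounds on derivatives. Lemma \ref{lem:unique} is not needed, since $\tilde\fm=\fm^*$ and $\theta_\emptyset$ determines the state.

Now suppose that one controller works for all of $\mathcal A$. For $\beta\in(0,1)$, choose a member of $\mathcal A$ that vanishes on $(-\infty,\beta]$, and let $\tau_d=0$. While $q_3\le\beta$, we have $\dot\omega_3=\frac12\omega_1^2\ge0$, so $q_3$ reaches $\beta$ at a time $t_\beta\le\beta$. On $[0,t_\beta]$, this motion is the closed-loop motion of the system with $a\equiv0$. By uniqueness, these pieces form one closed-loop motion $(q,\omega,u)$ of that system on an interval $[0,T)$ with $T\le1$. Along it, $q_3$ increases to $1$, and
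\[
\Phi(\beta)=2+\sup_{[0,t_\beta]}\big(\|u\|+\|\omega\|^2\big)
\]
is finite and nondecreasing in $\beta$.

Let $\delta=\min\{1,D_0/2\}$. Choose a smooth $b\ge0$ that is positive exactly on $(0,1)$ and satisfies $b\le\delta/\Phi$ there. A series of bump functions with small enough coefficients will do. Put $a(z)=\int_z^1b$. Then $a\in\mathcal A$, and both $|a|$ and $|\pa_3a|$ are at most $\delta/\Phi$ on $(0,1)$. Since $\dot\omega_2=u_2$ along the motion, the same $(q,\omega,u)$ solves the system with inertia $M_a$ and disturbance
\[
\tau_d(t)=\big(0,\ \ a\,u_2+\pa_3a\,\omega_2\omega_3,\ \ -\tfrac12\pa_3a\,\omega_2^2\big)^\top.
\]
Its norm is at most $2\delta\le D_0$. Extend it by zero for $t\ge T$. By uniqueness, $(q,\omega,u)$ is the closed-loop motion for this $a$ and $\tau_d$ on $[0,T)$. But $q_3\to1$ as $t\to T$, which contradicts (S1).
\end{proof}

\section{Example}
\label{sec:example}
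Take the two-link manipulator simulated in \cite{wangxu}, with unit masses and lengths, and remove its elbow motor. Then $B=e_1$ and
\[
M=\begin{bmatrix}\frac53+\cos q_2&\frac13+\frac12\cos q_2\\[2pt] \frac13+\frac12\cos q_2&\frac13\end{bmatrix},
\]
so that
\[
W=\tfrac43-\tfrac34\cos^2q_2,\qquad \pa_2W=\tfrac34\sin2q_2.
\]
Both joints are constrained, but there is one input, so the designs in \cite{wangxu,lanza} do not apply. Proposition \ref{prop:lc} does not apply either. By \eqref{mono} and its mirror image, the free system is not locally controllable at any configuration with $\sin2q_2\ne0$.

Keep the shoulder limits $|q_1|<2.5$ of \cite{wangxu}, and consider two ranges for the elbow.
\begin{itemize}
\item Case 1: $-2<q_2<2$. Since $\sin(-4)>0>\sin4$, condition \eqref{sign} holds, with $Z=\{0,\pm\pi/2\}$. For any positive $c<2-\pi/2$, the supervisory controller keeps both joints within their limits, from every initial velocity and under every bounded disturbance. It is not told the masses, the direction of gravity, or which joint carries the motor.
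\item Case 2: $-1<q_2<2$, the range used in \cite{wangxu}. Since $\sin(-2)<0$, condition \eqref{sign} fails. Under the bounded disturbance $\tau_d=G(q)$, there is an initial state from which no locally bounded input is safe, even with the exact model.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}
For analytic EL systems with a bounded safe set and no prescribed input limit, one model-free controller meets the objective (S1)--(S3) from all initial states and under all bounded disturbances exactly when fully informed inputs can. The common condition is recoverability of the free system, which we decided explicitly for a class of two-joint systems with one motor. For smooth systems, the model can be indispensable. Open questions include the least torque and computation that a model-free controller needs, and the effect of noise in the measurement of the constrained variable.

\begin{thebibliography}{99}
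\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{singletary} A. Singletary, S. Kolathaya, and A. D. Ames, ``Safety-critical kinematic control of robotic systems,'' \emph{IEEE Control Syst. Lett.}, vol. 6, 2022.
\bibitem{molnar} T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, ``Model-free safety-critical control for robotic systems,'' arXiv:2109.09047, 2021.
\bibitem{wangxu} Y. Wang and X. Xu, ``Safe control of Euler-Lagrange systems with limited model information,'' arXiv:2309.04839, 2023.
\bibitem{proxy} Y. Wang and X. Xu, ``Proxy control barrier functions: Integrating barrier-based and Lyapunov-based safety-critical control design,'' arXiv:2501.03552, 2025.
\bibitem{survey} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control -- a survey,'' arXiv:2310.03449, 2023.
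\bibitem{lanza} L. Lanza, J. K\"ohler, D. Dennst\"adt, T. Berger, and K. Worthmann, ``A model-free approach to control barrier functions for higher-order systems,'' arXiv:2606.04790, 2026.
\bibitem{berger} T. Berger, S. Dr\"ucker, L. Lanza, T. Reis, and R. Seifried, ``Tracking control for underactuated non-minimum phase multibody systems,'' arXiv:2010.01010, 2020.
\bibitem{desa} M. de Sa and A. D. Ames, ``Constructive safety-critical control for a class of underactuated systems: A hierarchical approach,'' arXiv:2610.10987, 2026.
\bibitem{suttner} R. Suttner, ``Extremum seeking control for a class of mechanical systems,'' arXiv:2112.09184, 2021.
\bibitem{ornik} M. Ornik, A. Israel, and U. Topcu, ``Control-oriented learning on the fly,'' arXiv:1709.04889, 2017.
\bibitem{martensson} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol. 6, 1985.
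\bibitem{miller} D. E. Miller and E. J. Davison, ``An adaptive controller which provides an arbitrarily good transient and steady-state response,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{hollerbach} J. M. Hollerbach, ``Dynamic scaling of manipulator trajectories,'' \emph{J. Dyn. Syst. Meas. Control}, vol. 106, 1984.
\bibitem{sussmann} H. J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Systems Theory}, vol. 12, 1979.
\bibitem{gray} W. S. Gray, G. S. Venkatesh, and L. A. Duffaut Espinosa, ``Combining learning and model based control via discrete-time Chen-Fliess series,'' arXiv:1906.11084, 2019.
\bibitem{signature} A. Scampicchio and M. N. Zeilinger, ``On the role of the signature transform in nonlinear systems and data-driven control,'' arXiv:2409.05685, 2024.
\bibitem{bullo} F. Bullo, ``Averaging and vibrational control of mechanical systems,'' \emph{SIAM J. Control Optim.}, vol. 41, 2002.
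\bibitem{bressan} A. Bressan and F. Rampazzo, ``Moving constraints as stabilizing controls in classical mechanics,'' \emph{Arch. Ration. Mech. Anal.}, vol. 196, 2010.
\bibitem{fliess} M. Fliess, ``Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives,'' \emph{Bull. Soc. Math. France}, vol. 109, 1981.
\bibitem{lewis} A. D. Lewis and R. M. Murray, ``Configuration controllability of simple mechanical control systems,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.
\end{thebibliography}

\end{document}
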